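# WEAK CONVERGENCE OF EMPIRICAL PROCESSES OF ρ-MIXING SEQUENCES: THE CRITICAL RATE 1/log n AND THE CRITICAL ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a strictly stationary sequence with $\rho(n)=O(1/\log n)$, we prove that the empirical distribution process converges weakly if and only if the Gaussian processes with the same covariances do. The same holds for uniformly bounded classes of functions with polynomial bracketing numbers. The rate cannot be weakened to $O(R(n))$ for any $R(n)\downarrow0$ with $R(n)\log n\to\infty$, even for uniform variables with absolutely convergent covariance series.

Moreover, for uniformly bounded classes and mildly regular, arbitrarily slow mixing rates, we find the critical growth of the bracketing entropy for weak convergence. This result assumes a variance bound and convergence of the covariances, both automatic when $\sum\rho(2^k)<\infty$.

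---

Let $\{\xi_n\}$ be strictly stationary, with marginal law $\mu$. Write $\rho(n)$ for the maximal correlation between square integrable functions of $\{\xi_k:k\le0\}$ and of $\{\xi_k:k\ge n\}$. We always assume ρ-mixing, that is, $\rho(n)\to0$. For bounded measurable $f$ put

$$S_n(f)=\sum_{i=1}^n(f(\xi_i)-\mu f),\qquad Y_n(f)=S_n(f)/\sqrt n,\tag{1}$$

and let $G_n$ be the centred Gaussian process with the same covariance as $Y_n$. In the *classical case*, $\mu$ is uniform on $[0,1]$ and $Y_n(t)=Y_n(I_{[0,t]})$. The expected limit is then the centred Gaussian process $Y$ with

$$EY(s)Y(t)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(I(\xi_0\le s),I(\xi_k\le t)\big).\tag{2}$$

In general the index set is a class $\mathcal F$ of measurable functions with values in $[0,1]$. Given a seminorm, $N(\varepsilon,\|\cdot\|)$ is the least number of brackets $\{f:l\le f\le u\}$, with $0\le l\le u\le1$ and $\|u-l\|\le\varepsilon$, that cover $\mathcal F$. The sign $\Rightarrow$ means weak convergence in $\ell^\infty(\mathcal F)$ to a tight limit, and probabilities are outer where necessary. In the classical case with a continuous limit, this is the usual convergence in $D[0,1]$.

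In [1], improving a result of Yoshihara [2], Lu proved $Y_n\Rightarrow Y$ in the classical case when $\rho(n)=O(n^{-1/2-\theta})$, $\theta>0$, and (2) converges absolutely. Shao and Yu [3] obtained this conclusion under $\sum\rho(2^k)<\infty$, which is the weakest condition on $\rho$ that we know of in the literature. Ben Hariz [4] treated function classes under an integral condition on the bracketing numbers themselves, rather than their logarithms. Recent results for larger classes require geometric mixing [5] or β-mixing [6]. Comparison with $G_n$ is studied under β-mixing in [7].

Theorem 1 below gives a necessary and sufficient condition for convergence in the wider range $\rho(n)=O(1/\log n)$. Theorem 2 shows that this range is optimal, and that the condition is no longer automatic beyond the range of [3]. Theorem 3 determines the critical entropy.

Throughout, $c,C$ are positive constants that may change from line to line, and $[x]$ is the integer part of $x$. For a finite partition $\mathcal P$ of $\mathcal F$, let $\operatorname{osc}(Z,\mathcal P)$ be the supremum of $|Z(f)-Z(f')|$ over $f,f'$ in a common cell. By [8, Theorems 1.5.4 and 1.5.6], bounded processes $Z_n$ converge to a tight limit if and only if their finite-dimensional distributions converge and

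$$\text{for every }u>0\text{ there is }\mathcal P\text{ with }\limsup_nP\{\operatorname{osc}(Z_n,\mathcal P)>u\}\le u.\tag{3}$$

We also use the Gaussian inequalities of Dudley and Sudakov [8], and the variance bound [9, 10]

$$\|Y_n(f)\|_2^2\le C\|f\|_2^2\exp\Big(C\sum_{0\le i\le\log_2n}\rho(2^i)\Big).\tag{4}$$

**Theorem 1.** *Suppose that $\rho(n)=O(1/\log n)$ and $N(\varepsilon,\|\cdot\|_2)=O(\varepsilon^{-a})$ for some $a>0$. Then, for any tight $Y$,*

$$Y_n\Rightarrow Y\quad\text{if and only if}\quad G_n\Rightarrow Y.$$

*In particular, this holds in the classical case, and for empirical distribution functions on $\mathbb R^d$ with any marginal law.*

Here $G_n$ is taken with uniformly $L^2(\mu)$-continuous paths, as Dudley's theorem permits.

**Proof** We need five lemmas. Only Lemma 3(b) uses the assumption $\rho(n)=O(1/\log n)$.

The first lemma is an inequality of Hoffmann-Jørgensen type [11]. Call $w$ a *$\kappa$-gauge*, $0<\kappa\le1$, if it is concave on $[0,\infty)$, $w(0)=0$, and $w(t)/t^\kappa$ is positive and nondecreasing.

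**Lemma 1.** *Let $|f-\mu f|\le b$, let $w$ be a $\kappa$-gauge, and suppose that*

$$w(g)\ge bg,\qquad E|S_k(f)|+2b\le\theta w(k)\quad(1\le k\le n).$$

*For $m\ge0$ let $0<\delta_m\le1/4$, let $K_m$ be integers with $(4/\delta_m)^{1/\kappa}\le K_m\le g$, and let $a_m>0$ satisfy*

$$K_0(a_1+2\theta)\le a_0,\qquad K_m\big(a_{m+1}+a_{m-1}^2+\rho([2^mg/K_m])\,a_{m-1}\big)\le a_m\quad(m\ge1).\tag{5}$$

*Put $y_m(t)=2^mw(t2^{-m})\prod_{i=1}^m(1-2\delta_i)^{-1}$. Then $P\{|S_n(f)|>y_m(n)\}\le a_m$ for all $m$.*

**Proof** Put $X(s)=f(\xi_{\lceil s\rceil})-\mu f$. For a real interval $I$, let $M(I)=\sup_J|\int_JX|$, where $J$ runs over the subintervals of $I$. Then $M$ is subadditive over adjacent intervals. We show by induction on $\lceil t\rceil$ that

$$P\{M(I)>y_m(t)\}\le a_m\quad\text{for all }m\text{ and all }I\text{ of length }t\le n.$$

If $t\le2^mg$, concavity gives $y_m(t)\ge bt$, and the event is empty. Otherwise write $y=y_m(t)$, $K=K_m$, $\delta=\delta_m$, and cut $I$ into $K$ equal cells. Their length exceeds $2^mg/K\ge1$, so the induction hypothesis applies to every proper subinterval made of cells.

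We have $y_{m+1}(t/K)\le4K^{-\kappa}y\le\delta y$. Hence, outside an event of probability at most $Ka_{m+1}$, every cell has $M\le\delta y$. Suppose that this holds and that $M(I)>y$.

If $m=0$, the sum of $|\int X|$ over the cells exceeds $y/2$. Each term has expectation at most $\theta y$, so this has probability at most $2K\theta$.

If $m\ge1$, put $u=y_{m-1}$. By concavity,

$$u(s)+u(t-s)\le2u(t/2)=(1-2\delta)y.$$

Let $L_i$ be the union of the first $i$ cells, and $R_i$ the union of the cells numbered $i+2,\dots,K$. Since $M(I)>u(t)$, there is a least $i\ge1$ with $M(L_i)>u(|L_i|)$. For this $i$,

$$M(R_i)>y-2\delta y-u(|L_{i-1}|)\ge u(t-|L_{i-1}|)\ge u(|R_i|).$$

In particular $R_i$ is nonempty. A whole cell separates $L_i$ from $R_i$. So for each fixed $i$, the events $M(L_i)>u(|L_i|)$ and $M(R_i)>u(|R_i|)$ occur together with probability at most $a_{m-1}^2+\rho([t/K])a_{m-1}$. Summing over $i$ and using (5) completes the induction. ∎

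A *rate* is a sequence $1\ge r_1\ge r_2\ge\cdots>0$ that tends to zero and satisfies $r_{k+1}\ge r_k^2$ for large $k$. Fix a rate with $\rho(2^k)=O(r_k)$. One always exists: take $r_1=1/2$ and $r_{k+1}=\max(r_k^2,\rho(2^{k+1})/2)$. Put

$$\Lambda(m)=\sum_{k=1}^m\log(1/r_k),\tag{6}$$

interpolated linearly between integers. Then $\Lambda$ is convex, $\Lambda(0)=0$, and $\Lambda(x)/x\uparrow\infty$.

**Lemma 2.** *For $\eta,\kappa\in(0,1)$ there is $C$ with the following property. If $w$ is a $\kappa$-gauge, $|f-\mu f|\le w(1)$, and $\|S_k(f)\|_2\le w(k)$ for $k\le n$, then*

$$P\{|S_n(f)|>C2^{(1+\eta)m}w(n2^{-m})\}\le e^{-(1-\eta)\Lambda(m)}\qquad(m\ge0).$$

**Proof** In Lemma 1 take constant $\delta_m=\delta$ and $K_m=K$, with $(1-2\delta)^{-1}\le2^\eta$. Put $g=K2^l$ and $t_m=r_{l+m}^{1-\eta}$. Choose $l$ so large that, for $m\ge1$,

$$t_m\le1/(3K),\qquad\rho(2^{l+m})\le t_m/(3K),\qquad t_{m+1}\ge t_m^2.$$

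Let $a_0=t_1/(3K)$, $a_m=a_{m-1}t_m$ and $\theta=a_0/(3K)$. By induction $a_{m-1}\le t_m/(3K)$, and (5) follows. Apply Lemma 1 with $b=w(1)$ and the gauge $\max(g,3/\theta)\,w$. ∎

**Lemma 3.** *Let $|f|\le1$. The following bounds hold uniformly in $f$.*

(a) $\|Y_n(f)\|_4\le C(\|Y_n(f)\|_2+n^{-1/4})$.

(b) *If $\rho(n)=O(1/\log n)$, $A$ is a positive integer and $\lambda=\log\log n$, then for large $n$*

$$P\big\{|Y_n(f)|>C_A\big(\sqrt\lambda\,\|Y_n(f)\|_2+\lambda n^{-1/8}\big)\big\}\le(\log n)^{-A}.$$

**Proof** Part (a) and inequality (7) below are variants of estimates of Ibragimov [12] and Peligrad [9].

Write $\sigma_k=\|S_k(f)\|_2$, and suppose that $\rho(g)\le\varepsilon\le1/4$. Moving the second of two adjacent blocks by $g$ places gives

$$(1-\varepsilon)^{1/2}(\sigma_j^2+\sigma_k^2)^{1/2}\le\sigma_{j+k}+4g.$$

Since $1-\varepsilon\ge4^{-\varepsilon}$, we get $\sigma_k\le2^{\varepsilon-1/2}(\sigma_{2k}+4g)$. Also $\sigma_j\le2(\sigma_n+4g)$ for $j\le n$. Doubling $k$ until it lies in $(n/2,n]$ yields, with an absolute constant,

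$$\sigma_k\le C\big((k/n)^{1/2-\varepsilon}\sigma_n+g\big)\qquad(k\le n).\tag{7}$$

For (a), take $\varepsilon=1/4$ and a fixed $g$. Lemma 2 with $w(t)=C(\sigma_nn^{-1/4}+1)t^{1/4}$ gives $P\{|S_n(f)|>C4^mw(n)\}\le e^{-\Lambda(m)/2}$. This suffices, because $\Lambda(m)/m\to\infty$.

For (b), take $\varepsilon=(\log n)^{-1/2}$ and $g=[n^{1/8}]$, so that $\rho([\sqrt g])\le\varepsilon$ for large $n$. Let $m_0$ be the least integer with $2^{m_0}\ge\log_2(1/\varepsilon)$, and let $m_1=m_0+8A$. Put

$$\kappa=1/4,\qquad\delta_m=2^{-2-\min(m,m_1)},\qquad K_m=2^{16+4\min(m,m_1)}.$$

Then $2^{m_1}\le C_A\lambda$, and $K_m\le\min(\varepsilon^{-1/4}/3,\sqrt g)$ for large $n$. Define

$$\bar a_m=2^{-2^m-8m-40},\qquad a_0=\bar a_0,\qquad a_m=a_{m-1}\max(3K_ma_{m-1},\varepsilon^{1/2}).$$

We have $3K_m\bar a_{m-1}^2\le\bar a_m$. Moreover $a_{m-1}\le\varepsilon^{1/2}$ implies $a_m\le\varepsilon^{1/4}a_{m-1}$. Hence $a_m\le\max(\bar a_m,\varepsilon^{1/2})$ for all $m$, and $a_{m_1}\le\varepsilon^{2A}=(\log n)^{-A}$.

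It also follows that $9K_mK_{m+1}a_m\le1$, so $K_ma_{m+1}\le a_m/3$. The other two terms in (5) contribute at most $a_m/3$ each, by the definition of $a_m$. Thus (5) holds with the absolute constant $\theta=a_0/(3K_0)$.

By (7), Lemma 1 applies to $w(t)=C(\sigma_n(t/n)^{1/2-\varepsilon}+gt^{1/4})$. The product in $y_{m_1}$ is at most 2, and $\lambda^\varepsilon\to1$. Therefore $y_{m_1}(n)\le C_A(\sqrt\lambda\,\sigma_n+\lambda n^{3/8})$, which proves (b). ∎

**Lemma 4.** *Let $|f_j|\le1$ and $\|Y_n(f_j)\|_2\le1$ for $j\le d$. Let $\phi\in C^3(\mathbb R^d)$ have all partial derivatives of orders 1, 2, 3 bounded by 1. With $\varepsilon=\max(\rho([n^{1/4}]),n^{-1/4})$, we have for large $n$*

$$|E\phi((Y_n(f_j))_j)-E\phi((G_n(f_j))_j)|\le Cd^3\varepsilon^{1/4}.$$

**Proof** We use Lindeberg's method. Put $k=[\varepsilon^{-1/2}]$ and $g=[n^{1/4}]$. Choose $k$ blocks of length $[n/k]-g$ in $\{1,\dots,n\}$, separated by gaps of length $g$. Let $Z_i\in\mathbb R^d$ be the centred sum over block $i$, divided by $\sqrt n$. The omitted indices contribute at most $C\varepsilon^{1/2}$ to each coordinate.

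Since $\operatorname{Var}\sum_iZ_{ij}\ge(1-k\varepsilon)k\operatorname{Var}Z_{1j}$, we have $\|Z_{ij}\|_2\le Ck^{-1/2}$. Lemma 3(a) then gives $\|Z_{ij}\|_4\le Ck^{-1/2}$.

Let $Z_i'$ be independent centred Gaussian vectors with the covariance of $Z_1$, independent of $\{\xi_n\}$. Put $W_i=\sum_{l<i}Z_l+\sum_{l>i}Z_l'$. Expand $\phi(W_i+Z_i)-\phi(W_i+Z_i')$ about $W_i$. By the definition of $\rho$, the terms of first and second order have expectations $O(d\varepsilon k^{-1/2})$ and $O(d^2\varepsilon/k)$. The remainder has expectation $O(d^3k^{-3/2})$. The sum over $i$ is $O(d^3\varepsilon^{1/4})$.

Finally, the covariances of $\sum Z_i'$ and $(G_n(f_j))_j$ differ entrywise by $O(\varepsilon^{1/2})$. Gaussian interpolation bounds the remaining error by $Cd^2\varepsilon^{1/2}$. ∎

Call a seminorm on the bounded measurable functions *admissible up to $n$* if $|h|\le|h'|$ implies $\|h\|\le\|h'\|$, and

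$$\|h\|_2\le\|h\|,\qquad\|Y_k(h)\|_2\le\|h\|\quad(k\le n).$$

**Lemma 5.** *For $0<\gamma<2$ there are $c,C$ with the following property. Let $\|\cdot\|$ be admissible up to $n$, let $C\le j_0\le\frac14\log_2n$, and suppose that*

$$\log N(2^{-j},\|\cdot\|)\le\Lambda(\gamma j)\qquad(j\ge j_0).$$

*Then $\mathcal F$ has a partition $\mathcal Q$ into at most $N(2^{-j_0},\|\cdot\|)$ cells of diameter at most $2^{2-j_0}$ such that*

$$P\{\operatorname{osc}(Y_n,\mathcal Q)>C2^{-cj_0}\}\le C2^{-j_0}.$$

*The partition depends only on the seminorm and on $j_0$.*

**Proof** We use chaining with truncation, as in Ossiander [13]. Intersecting brackets of different levels would lose too much entropy, so we use sparse graphs instead.

Take a minimal cover by $2^{-j}$-brackets, and form $\mathcal F_j$ by choosing one member of $\mathcal F$ in each bracket. Give each element of $\mathcal F_{j+1}$ a parent in $\mathcal F_j$ at distance at most $2^{-j}$. By a diagonal argument, every $f\in\mathcal F$ has a sequence $f_j\in\mathcal F_j$ such that $f_j$ is the parent of $f_{j+1}$ and $\|f-f_j\|\le2^{1-j}$. Let $\mathcal Q$ be the partition according to $f_{j_0}$.

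Fix $\max(\gamma,3/2)<\gamma'<\beta<2$. Choose $\eta,\kappa$ small and $k$ large, so that

$$(\tfrac12+\eta)\gamma'<1,\qquad(1+\eta)\gamma'<(1-2\kappa)\beta,\qquad(1+1/k)\gamma<(1-\eta)\gamma'.\tag{8}$$

Every graph on $N$ vertices has a subgraph with at most $2N^{1+1/k}$ edges in which the ends of each original edge are joined by a path of length at most $2k+1$ [14]. Apply this to the lower functions of the brackets of level $j$, with $l,l'$ adjacent when $\|l-l'\|\le2^{2-j}$. Let $\mathcal H_j$ consist of the bracket widths $u-l$ and the functions $|l-l'|$ for the edges of the subgraph. Its members have norm at most $2^{2-j}$. With $L=2k+3$:

$$\text{if }f,f'\in\mathcal F\text{ and }\|f-f'\|\le2^{1-j},\text{ then }|f-f'|\text{ is bounded by a sum of at most }L\text{ members of }\mathcal H_j.\tag{9}$$

Put $b_j=\sqrt n\,2^{-\beta j}$. Let $\mathcal G_j$ consist of the functions

$$(f_{j+1}-f_j)\,I(|f_{j+1}-f_j|\le Lb_j)\quad(f\in\mathcal F),\qquad b_jI(h>b_j)\quad(h\in\mathcal H_j).$$

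There are at most $4\exp((1+1/k)\Lambda(\gamma(j+1)))$ of them. Each has norm at most $2^{2-j}$ and is bounded by $L\min(1,b_j)\le Lb_j^{1-2\kappa}$.

Apply Lemma 2 with $m=\lceil\gamma'j\rceil$ and $w(t)=2^{2-j}\sqrt t+2Lb_j^{1-2\kappa}t^\kappa$. By (8), the resulting threshold for $Y_n$ is at most

$$C2^{(1+\eta)m}\big(2^{-j-m/2}+2^{-(1-2\kappa)\beta j}\big)\le C2^{-cj}.$$

By (8) and the convexity of $\Lambda$, the union bound over $\mathcal G_j$ is at most $4e^{-c\Lambda(\gamma'j)}\le C2^{-j}$. So, outside an event of probability at most $C2^{-j_0}$,

$$|Y_n(g)|\le C2^{-cj}\qquad(g\in\mathcal G_j,\ j\ge j_0).\tag{10}$$

Assume (10), and let $v=f-f'$ with $f,f'\in\mathcal F$ and $\|v\|\le2^{1-j}$. Considering at each point the least $i$ with $|v|>Lb_i$ gives

$$|v|\,I(|v|>Lb_j)\le4L\sum_{i\le j,\ b_i<1}b_iI(|v|>Lb_i).$$

In this sum $i>\frac14\log_2n\ge j_0$. By (9), the $i$th term is bounded by a sum of at most $L$ functions $g=b_iI(h>b_i)$ with $h\in\mathcal H_i$. Each of these satisfies (10) and

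$$\sqrt n\,\mu g\le\sqrt n\,\|h\|_2^2/b_i\le16\cdot2^{-(2-\beta)i}.$$

Since $|v'|\le g'$ implies $|Y_n(v')|\le|Y_n(g')|+2\sqrt n\,\mu g'$, we obtain

$$|Y_n(v\,I(|v|>Lb_j))|\le Cn^{-c}.\tag{11}$$

Now take $J=\lceil\log_2n\rceil$ and write

$$f-f_{j_0}=\sum_{j_0\le j<J}(f_{j+1}-f_j)+(f-f_J).$$

Truncate the $j$th term at $Lb_j$ and the last term at $Lb_J$. The truncated last term contributes at most $2L\sqrt n\,b_J\le2Ln^{1-\beta}$. All other parts are covered by (10) and (11). Hence $|Y_n(f-f_{j_0})|\le C2^{-cj_0}+Cn^{-c}\log n$ for all $f$. Decreasing $c$ gives the lemma. ∎

We return to Theorem 1. By Lemma 3(a) and the Paley–Zygmund inequality,

$$P\{|Y_n(h)|\ge\tfrac12\|Y_n(h)\|_2\}\ge c\quad\text{if }|h|\le1,\ \|Y_n(h)\|_2\ge n^{-1/4}.\tag{12}$$

Let $T_n$ be sets of at most $(\log n)^A$ functions bounded by 1, with $A$ fixed. We claim that, along any subsequence,

$$\max_{T_n}|Y_n|\to0\text{ in probability}\iff\max_{T_n}|G_n|\to0\text{ in probability}.\tag{13}$$

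Assume either side. Then $\max_{h\in T_n}\|Y_n(h)\|_2\to0$, by (12) in the first case and directly in the second. Use the distance $\|Y_n(h-h')\|_2$ on $T_n$. Select $d=[(\log n)^{1/13}]$ points successively, each as far as possible from the earlier ones. Call this set $T_n'$, and let $e_n$ be its covering radius. Its points are $e_n$-separated. If $|T_n|\le d$, take $T_n'=T_n$ and $e_n=0$.

Apply Lemma 4 to a constant multiple of $\prod_j\chi(x_j)$, where $\chi$ is smooth and $I_{[-u,u]}\le\chi\le I_{[-2u,2u]}$. For fixed $u>0$ the error is $O((\log n)^{3/13-1/4})=o(1)$. Thus both maxima over $T_n'$ tend to zero in probability. The Gaussian maximum then also tends to zero in mean, and Sudakov's inequality gives

$$e_n\sqrt{\log\log n}\to0.$$

Match each $h\in T_n$ with a nearest $h'\in T_n'$. A union bound shows that $\max|Y_n(h-h')|$ and $\max|G_n(h-h')|$ tend to zero in probability. For the first we apply Lemma 3(b) to $(h-h')/2$ with an exponent larger than $A$, and for the second we use the Gaussian tail. This proves (13).

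By (4), the norm $(\log n)^B\|\cdot\|_2$ is admissible up to $n$ for some $B>0$ and all large $n$. Take $j_0=\lceil B\log_2\log n\rceil$. For large $n$ and $j\ge j_0$, the bracketing number at $2^{-j}$ in this norm is at most $C2^{2aj}\le e^{\Lambda(j)}$. Lemma 5 with $\gamma=1$ gives partitions $\mathcal Q_n$ with at most $(\log n)^C$ cells such that

$$\operatorname{osc}(Y_n,\mathcal Q_n)\to0,\qquad\operatorname{osc}(G_n,\mathcal Q_n)\to0\quad\text{in probability}.\tag{14}$$

The second assertion follows from Dudley's bound, which here is $C\sum_{j\ge j_0}2^{-j}\sqrt j$.

Suppose now that one of the sequences $Y_n$, $G_n$ converges to $Y$. Call it $Z_n$, and call the other $Z_n'$. For each $f$ the variances are bounded, by (12) when $Z_n=Y_n$. So Lemma 4, after scaling, shows that $Z_n'$ has the same finite-dimensional limits.

Suppose that (3) fails for $Z_n'$ at some $u>0$. Since (3) holds for $Z_n$, we can choose partitions $\mathcal P_i$ and integers $n_i\uparrow\infty$ with $|\mathcal P_i|\le\log n_i$ such that

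$$\operatorname{osc}(Z_{n_i},\mathcal P_i)\to0\text{ in probability},\qquad P\{\operatorname{osc}(Z_{n_i}',\mathcal P_i)>u\}>u.$$

Choose a representative in each cell of the common refinement of $\mathcal P_i$ and $\mathcal Q_{n_i}$. Let $T_{n_i}$ consist of the differences of representatives lying in a common cell of $\mathcal P_i$. Then $|T_{n_i}|\le(\log n_i)^C$, and either process $Z$ satisfies

$$\max_{T_{n_i}}|Z|\le\operatorname{osc}(Z,\mathcal P_i)\le\max_{T_{n_i}}|Z|+2\operatorname{osc}(Z,\mathcal Q_{n_i}).$$

This contradicts (13) and (14). Hence $Z_n'\Rightarrow Y$, and Theorem 1 is proved. ∎

**Remark** In the classical case, Theorem 1 and Dudley's bound give $Y_n\Rightarrow Y$ whenever $\rho(n)=O(1/\log n)$, the series (2) converge absolutely, and for some $\delta>0$

$$\sup_nE(Y_n(t)-Y_n(s))^2\le C\big(\log(e/|t-s|)\big)^{-1-\delta}.$$

If $\sum\rho(2^k)<\infty$, then $\rho(n)=o(1/\log n)$, and (4) bounds the left side by $C|t-s|$. So Theorem 1 contains Theorem 1 of [1] and the unweighted ρ-mixing theorem of [3].

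**Theorem 2.** *Let $1\ge R(n)\downarrow0$. In each of the following cases there is a stationary sequence of uniform variables with $\rho(n)=O(R(n))$ for which (2) converges absolutely for all $s,t$, and which has the stated property.*

(a) *If $R(n)\log n\to\infty$: the process $Y$ is continuous and $G_n\Rightarrow Y$, but $Y_n$ does not converge weakly to $Y$.*

(b) *If $\sum R(2^k)=\infty$: $\sup_tEY(t)^2=\infty$, so $Y$ has no version in $D[0,1]$.*

**Proof** We use four standard facts; see [15].

1. For a Gaussian family, maximal correlation equals maximal linear correlation (Kolmogorov–Rozanov).
2. For countably many independent pairs of σ-fields, the maximal correlation between the two joins is the supremum of the individual maximal correlations (Csáki–Fischer).
3. The φ-mixing coefficients satisfy $\rho(n)\le2\sqrt{\varphi(n)}$.
4. A stationary Markov chain whose $l$-step transition probabilities to one fixed state are all at least $1/2$ has $\varphi(n)\le2^{-[n/l]}$ (Doeblin).

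Assembling independent components by fact 2 is a device of Bradley [16]. Step 1 follows the Helson–Sarason method for Gaussian sequences [17], and (b) adapts the known irregular growth of variances when $\sum\rho(2^k)=\infty$ [16, 17].

For (a), fix $m\ge1$ and let $k$ be large in terms of $m$.

*Step 1: a Gaussian sequence whose sums have large variance.* Put

$$A_j(z)=2^{-j}\sum_{0\le i<2^j}z^i,\qquad c_j=\frac{R(2^{j+1})}{10},\qquad h(z)=\prod_{j=1}^k(1+c_jA_j(z)),\qquad v=h(1).$$

Then $v\le1.1^k$, and in case (a) $\log v/\log k\to\infty$ as $k\to\infty$.

Let $U$ be the centred stationary Gaussian sequence with spectral density $|h|^2$ with respect to normalized measure on the circle. It is finitely dependent. Its covariances are nonnegative and sum to $v^2$. Also $1\le EU_0^2\le2$, since $h(0)\ge1$ and $\|h\|_2\le1+\sum_jc_j2^{-j/2}1.1^{j-1}<\sqrt2$.

Given $n$, write $h=h_1h_2$, where $h_1$ contains the factors with $2^{j+1}\le n$. Then $\deg h_1<n$, so $\int pq\,z^n|h_1|^2h_2^2=0$ for all polynomials $p,q$. It follows that

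$$\Big|\int pq\,z^n|h|^2\Big|\le2\|\arg h_2\|_\infty\|ph\|_2\|qh\|_2.$$

For $|\theta|\le\pi$ we have $|\operatorname{Im}A_j(e^{i\theta})|\le\min(2^j|\theta|,\pi/(2^j|\theta|))$, and the sum of these bounds over $j$ is bounded. Hence $\|\arg h_2\|_\infty\le CR(n)$. By fact 1,

$$\rho_U(n)\le CR(n),\tag{15}$$

with $C$ absolute.

Put $\ell=4^k$ and $a=v\sqrt{(\log k)/\ell}\le1$. We have $|h|\ge0.9^k$ on the whole circle. For $|\theta|\le2^{-k-1}$ we have $|h|\ge v/2$, because $h$ has nonnegative coefficients and degree less than $2^{k+1}$. So every integer interval $J$ of length at most $\ell$ satisfies

$$a^2\int\frac{|\widehat{I_J}|^2}{|h|^2}\le a^2\Big(\frac{4\ell}{v^2}+C\,2^k0.9^{-2k}\Big)\le5\log k.$$

By the Cameron–Martin formula, the density of the law of $U\pm aI_J$ with respect to that of $U$ has second moment at most $k^5$. Thus

$$|E\phi(U\pm aI_J)|^2\le k^5E\phi(U)^2.\tag{16}$$

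*Step 2: a rare hidden shift.* Divide $\mathbb Z$ into pieces by a stationary renewal process independent of $U$. For $0\le j\le m$, a piece has length $\ell_j=(3/2)^j\ell$ with probability $\pi_j=k^{-7-4j}/\ell$. Otherwise it has length 1. The mean length $\nu$ lies in $[1,2]$.

Let $D=0$ on the pieces of length 1. On each longer piece let $D$ be constantly $a$ or $-a$, with independent fair signs. Put $X=U+D$. We claim that

$$\rho_X(n)\le CR(n),\tag{17}$$

with $C$ absolute.

Let $\phi$ and $\psi$ be functions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge n}$, with mean 0 and variance 1. Put $\bar\phi=E(\phi\mid D)$ and $\bar\psi=E(\psi\mid D)$. These depend only on $(D_i)_{i\le0}$ and $(D_i)_{i\ge n}$ respectively, and

$$|E\phi\psi|\le\rho_U(n)+|E\bar\phi\bar\psi|.$$

Let $\Omega_j$ be the event that 0 and 1 lie in one piece of length $\ell_j$. Let $\Omega_*$ be the event that they lie in different pieces. Then $P(\Omega_0)\le k^{-7}$ and $P(\Omega_*^c)\le2k^{-7}$. Given $\Omega_*$, the two halves of $D$ are independent. As $\bar\phi$ and $\bar\psi$ are centred,

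$$|E(\bar\phi\bar\psi;\Omega_*)|\le P(\Omega_*^c)/P(\Omega_*)\le4k^{-7}.$$

On $\Omega_j$, let $A$ and $B$ count the points of the common piece in $(-\infty,0]$ and in $[1,\infty)$. For $1\le s<\ell_j$, the event $\Omega_j\cap\{A=s\}$ has probability $\pi_j/\nu$. Given this event, the law of $(D_i)_{i\le0}$ does not depend on $j$. If $j\ge1$ and $A\le B$, then $A\le\ell_j/2<\ell_{j-1}$. Therefore

$$E(\bar\phi^2;\Omega_j,A\le B)\le k^{-4}E(\bar\phi^2;\Omega_{j-1}).$$

The same holds for $\bar\psi$ on $\{B\le A\}$. Summing over $j$ and applying the Cauchy–Schwarz inequality, we find that $\bigcup_{j\ge1}\Omega_j$ contributes at most $2k^{-2}$ to $|E\bar\phi\bar\psi|$.

On $\Omega_0$, condition on $A=s$ and on the sign of the common piece. The two halves of $D$ are again independent. The left half has the law of $D'\pm aI_{(-s,0]}$, where $D'$ is the left half conditioned on all points of $(-s,0]$ being pieces of length 1. That event has probability $\nu^{-1}(1-\sum\pi_j)^s\ge1/2$ for large $k$. By (16), the conditional mean of $\bar\phi$ is at most $\sqrt{2k^5}$ in absolute value, and the same holds for $\bar\psi$. So $\Omega_0$ contributes at most $2k^{-2}$.

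Altogether $|E\bar\phi\bar\psi|\le5k^{-2}$. For large $k$, this is at most $R(n)$ for all $n\le64^k$.

For larger $n$, consider the Markov chain formed by $D_i$ and the remaining length of the current piece. From any state, it is in a piece of length 1 after $\ell_m$ steps with probability at least $(1-\sum\pi_j)^{\ell_m}\ge1/2$. Facts 3 and 4 give

$$\rho_D(n)\le2\cdot2^{-[n/\ell_m]/2}.$$

As $\ell_m\le8^k$, for $n>64^k$ this is at most $2\cdot2^{-[\sqrt n]/2}\le R(n)$. This proves (17). It also shows that $\rho_X(n)$ is summable for each fixed $m$ and $k$.

*Step 3: signs.* Put $e_i=\operatorname{sign}X_i$. These variables are centred and have absolutely summable covariances. We have $E(e_i\mid D)=a'\operatorname{sign}D_i$, where $a'=P\{|U_0|<a\}\in[a/4,a]$. Fact 1 gives the first of the following bounds, and conditioning on $D$ gives the second:

$$\operatorname{Var}\Big(\sum_{i=1}^ne_i\,\Big|\,D\Big)\le v^2n,\qquad\operatorname{Var}\sum_{i=1}^ne_i\le v^2n+a^2n\sum_j\ell_j^2\pi_j\le2v^2n.\tag{18}$$

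Put $n_m=\ell_m/2$. Counting the positions of a piece of length $\ell_m$ gives

$$P\{D_1=\cdots=D_{n_m}=a\}\ge k^{-7-4m}/8.\tag{19}$$

*Step 4: the uniform sequence.* For each $m$ choose $k=k_m>m$, and write $v_m$ for the corresponding $v$. Put $N_m=k^{8+4m}$ and $\tau_m=1/(a\sqrt{n_m})$. Then

$$\tau_m^2v_m^2\log N_m=2(8+4m)(2/3)^m.\tag{20}$$

Since $v$ grows faster than every power of $k$, we can take $k_m$ so large that $N_m\tau_m\le2^{-m}$.

Choose disjoint intervals in $[0,1]$, with $N_m$ intervals of length $\tau_m$ at stage $m$. Attach to each interval $J$ an independent copy $(D^J,e^J)$ of the construction for its stage. Let $W_i$ be independent uniform variables, independent of all these copies.

If $W_i$ lies in none of the intervals, put $\xi_i=W_i$. If $W_i\in J$, let $\xi_i$ be either $W_i$ or its reflection in the midpoint of $J$, chosen to lie in the left half of $J$ when $e_i^J=1$ and in the right half otherwise. Then $\{\xi_i\}$ is stationary with uniform marginals. By (17) and fact 2, $\rho(n)\le CR(n)$.

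Let $H_J$ equal 1 on the left half of $J$, $-1$ on its right half, and 0 elsewhere. Put $\Delta_J(t)=\int_0^tH_J$. Given all the signs, the $\xi_i$ are independent, with densities $1+\sum_Je_i^JH_J$. Hence, for $i\ne0$,

$$\operatorname{Cov}(I(\xi_0\le s),I(\xi_i\le t))=\sum_J\Delta_J(s)\Delta_J(t)\,Ee_0^Je_i^J.\tag{21}$$

For given $s,t$, at most one $J$ contributes. So (2) converges absolutely.

By (18) and (21), the covariance of every $G_n$ is dominated, as a positive semidefinite kernel, by that of

$$\Gamma=B^\circ+\sqrt2\sum_mv_m\sum_{J\text{ of stage }m}\zeta_J\Delta_J.$$

Here $B^\circ$ is a Brownian bridge and the $\zeta_J$ are standard normal, all independent. The $m$th term has expected supremum norm at most $C\tau_mv_m\sqrt{\log(2N_m)}$, which is summable by (20). Thus $\Gamma$ is continuous. By Jensen's inequality, the expected modulus of continuity of $G_n$ is at most that of $\Gamma$. Therefore $G_n\Rightarrow Y$, and $Y$ is continuous.

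On the other hand, let $n=n_m$. By (19), with probability at least $1-e^{-k_m/8}$ some $J$ of stage $m$ has $D^J=a$ on $[1,n]$. Condition on all the sequences $D^J$ and take the first such $J$. The variable

$$Y_n(H_J)=n^{-1/2}\sum_{i=1}^nI(W_i\in J)\,e_i^J$$

has conditional mean $\tau_ma'\sqrt n\ge1/4$. Its conditional variance is at most $\tau_m+\tau_m^2v_m^2\to0$. So, with probability tending to one, $Y_{n_m}$ has an increment of absolute value at least $1/10$ over an interval of length $\tau_m/2$. This excludes convergence to the continuous process $Y$, and proves (a).

For (b), take $X=U$ and use one interval of length $2^{-m}$ at stage $m$. Since $\sum c_j=\infty$, we can arrange that $v_m\ge4^m$. The mixing bound follows from (15), and (21) still holds. Moreover,

$$\sum_iEe_0e_i=\frac2\pi\sum_i\arcsin\operatorname{corr}(U_0,U_i)\ge v_m^2/4.$$

At the midpoint $t$ of the $m$th interval we thus have $EY(t)^2\ge4^{-m-1}(v_m^2/4-1)\to\infty$. ∎

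**Remark** In the construction for (b), take $R(n)=1/\log(n+2)$ and intervals of length $\tau_m=v_m^{-3/2}$. Then $\sum\tau_mv_m<\infty$, so $G_n\Rightarrow Y$ as in Step 4, and Theorem 1 gives $Y_n\Rightarrow Y$. However,

$$\lim_n\|Y_n(H_J)\|_2^2/\|H_J\|_2^2\ge\tau_mv_m^2/4\to\infty.$$

By (4), $\sum\rho(2^k)=\infty$. So Theorem 1 gives convergence for sequences that do not satisfy the ρ-mixing condition of [3].

**Theorem 3.** *Let $\{r_k\}$ be any rate, and define $\Lambda$ by (6). Suppose that $\rho(2^k)=O(r_k)$, that $\|\cdot\|$ is admissible up to every $n$, and that $EY_n(f)Y_n(f')$ converges for all $f,f'\in\mathcal F$. Consider the condition*

$$\log N(2^{-j},\|\cdot\|)\le\Lambda(\gamma j)\quad\text{for all large }j.\tag{22}$$

(a) *If (22) holds for some $0<\gamma<2$, then $Y_n$ converges weakly to a tight Gaussian process.*

(b) *For every rate and every $\gamma>2$, there are a sequence and a countable class that satisfy all these assumptions, including (22), with $\|\cdot\|=C\|\cdot\|_2$, but for which $\sup_{\mathcal F}|Y_{2^m}|\to\infty$ in probability.*

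**Proof** In (a), Lemma 4 gives the finite-dimensional convergence. Lemma 5, with $j_0$ large and fixed, gives (3).

For (b), choose $\gamma'>2$ and an integer $d\ge2$ with $\gamma'<(1-1/d)\gamma$. For $x\in\{0,1/d,2/d,\dots\}$ put

$$\Phi(x)=(1-1/d)^{-1}\Lambda(x+2)+x.$$

Take a Poisson process of integer intervals in which an interval of type $x$ has $[2^x]$ points and has intensity $e^{-\Phi(x)}$ at each position. Let $Z_i$ be the indicator that $i$ is covered.

Since $\sum_x4^xe^{-\Phi(x)}<\infty$, we have $q=P\{Z_0=0\}\in(0,1)$. Also $\operatorname{Cov}(Z_0,Z_i)=q^2(e^{\nu_i}-1)$, where $\nu_i$ is the total intensity of the intervals containing both 0 and $i$. These covariances are summable.

We next bound $\rho_Z(2^k)$. In the $L^2$ space of the intensity measure, let $H_-$ consist of the functions that depend only on the trace of an interval on $(-\infty,0]$ and vanish when this trace is empty. Define $H_+$ in the same way for $[2^k,\infty)$. Under the Fock space representation [18, Chapter 18], square integrable functions of the two trace processes correspond to sums of symmetric tensor powers of $H_-$ and $H_+$. Taking $j$th tensor powers raises the cosine of the angle between two subspaces to the power $j$. So $\rho_Z(2^k)$ is at most the cosine of the angle between $H_-$ and $H_+$.

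Consider an interval of type $x$ that meets the two half-lines in $s\ge1$ and $t\ge1$ points. Then $x\ge k$ and $s+t\le2^x$. Let $x_s$ be the least type with $2^{x_s}\ge s$. The intervals having the given trace of size $s$ have total intensity $M_s\ge e^{-\Phi(x_s)}$. We have $x_s,x_t\le x$, and $st\le4^{x-1}$ gives

$$(x-x_s)+(x-x_t)\ge2-2/d.$$

The slope of $\Lambda$ on $[x,x+2]$ is at least $\log(1/r_k)$. Hence

$$\Phi(x)-\Phi(x_s)\ge x-x_s+(1-1/d)^{-1}\min(x-x_s,2)\log(1/r_k),$$

and the same holds for $t$. Adding the two inequalities gives

$$e^{-\Phi(x)}\le r_k\big(M_se^{-(x-x_s)}\big)^{1/2}\big(M_te^{-(x-x_t)}\big)^{1/2}.$$

For fixed $x$, each of $s,t$ determines the other. The Cauchy–Schwarz inequality over the pairs $(x,s)$ therefore gives

$$|\langle\phi,\psi\rangle|\le r_k\Big(\sum_{i\ge0}e^{-i/d}\Big)\|\phi\|_{H_-}\|\psi\|_{H_+}\qquad(\phi\in H_-,\ \psi\in H_+).$$

Thus $\rho_Z(2^k)=O(r_k)$.

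Let $\xi_i=(Z_i^{m,l})$ be formed from independent copies of $Z$, with $m\ge1$ and $1\le l\le\lceil me^{\Phi(m)}\rceil$. By the Csáki–Fischer theorem, $\rho(2^k)=O(r_k)$, and the maximal correlations between the single variables $\xi_0$ and $\xi_i$ are summable in $i$. Hence $C\|\cdot\|_2$ is admissible for some $C$, and all covariances converge.

Let $\mathcal F$ consist of the coordinate functions, with coordinate $(m,l)$ multiplied by $2^{-m/\gamma'}$. Those with $m>\gamma'j+C$ lie in a single $2^{-j}$-bracket. By the convexity and superlinear growth of $\Lambda$, for large $j$,

$$\log N(2^{-j},\|\cdot\|)\le\Phi(\gamma'j+C)+O(\log j)\le\Lambda(\gamma j).$$

With probability at least $1-e^{-m}$, one of the copies at level $m$ contains the interval $[1,2^m]$. On this event $\sup_{\mathcal F}|Y_{2^m}|\ge q\,2^{m(1/2-1/\gamma')}$, which tends to infinity. ∎

**Remark** When $\sum\rho(2^k)<\infty$, the norm $C\|\cdot\|_2$ is admissible by (4). The covariances also converge, because every $\{f(\xi_i)\}$ then has a continuous spectral density [12, 17]. So only (22) has to be checked, and the critical $L^2$ bracketing entropy is as follows.

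- For $\rho(n)=O((\log n)^{-p})$ with $p>1$, it is $2p\log_2(1/\varepsilon)\log\log(1/\varepsilon)$.
- For $\rho(n)=O(n^{-p})$ with $p>0$, which includes the rates of [1], it is $(2p/\log2)\log^2(1/\varepsilon)$.

In both cases the constant is exact: any smaller constant gives convergence, and any larger one admits a counterexample. For $\rho(n)=O(e^{-n^p})$ with $0<p\le1$, entropy $O(\varepsilon^{-s})$ suffices when $s<2p$ and does not suffice when $s>2p$. Theorem 3 makes no assertion at $\gamma=2$.
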